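\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tp}{\mathrm{top}}

\title{Short proofs of majority rules and Condorcet properties\\ of the $2$-wise and $3$-wise Kemeny schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phung and Hamel gave conditions under which large pairwise majorities fix the order of two candidates in the medians of the classical and the $3$-wise Kemeny rule. We derive each of their theorems at full strength from one inequality for the exchange of two adjacent candidates. This covers their extensions of unanimity and of the $3/4$-majority rule, their quantitative Condorcet criterion and, under their side conditions, their Smith criterion and their $5/6$-majority rule. The shorter arguments also give better constants. For the $3$-wise rule with $n\ge2$ candidates, a majority above $1-\frac1{2n-2}$ fixes the order of a pair, and a candidate who wins every duel with a majority above $\frac{2n-3}{3n-4}$ heads every median. The second bound is sharp, so the least Condorcet threshold valid for all $n$ is $2/3$.
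\end{abstract}

\section{Introduction}

An election consists of a set $C$ of candidates and a finite nonempty multiset $V$ of votes, each of which is a strict total order, or \emph{ranking}, of $C$. We write $x>y$ when $x$ precedes $y$. The Kemeny rule selects the rankings that agree most often with the voters on pairs of candidates. The $3$-wise rule of Gilbert, Portoleau and Spanjaard \cite{GPS} also counts agreements on the best element of each triple. Both optimization problems are NP-hard (see \cite{GPS}), so it is useful to know which majorities an optimal ranking must respect.

The main result of Phung and Hamel \cite{PH} is a list of answers to this question. It begins with extensions of unanimity and of the $3/4$-majority rule of Betzler, Bredereck and Niedermeier \cite{BBN}, and ends with a conditional $5/6$-majority rule for the $3$-wise scheme. We give self-contained proofs of all nine theorems established in \cite{PH}. To rule out a ranking, we always slide one candidate past its neighbors and add up the effects of the successive exchanges.

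\subsection{The $k$-wise Kemeny rule}

Let $P(E)$ be the proportion of votes $v\in V$ with property $E$, and let $\tp_S(r)$ be the first element of $S\subset C$ in a ranking $r$. For $k\in\{2,3\}$, the \emph{agreement} of $r$ is
\[
 a_k(r)=\sum_{S\subset C,\ 2\le |S|\le k}P\bigl(\tp_S(v)=\tp_S(r)\bigr).
\]
The $k$-wise Kendall-tau distance from $r$ to $V$ is a constant minus $|V|\,a_k(r)$. A \emph{$k$-wise median} is therefore a ranking that maximizes $a_k$. The \emph{gain} of a modification of $r$ is the resulting increase of $a_k$. No modification of a median has positive gain.

\subsection{The earlier proofs revisited}

The simplifications are of three kinds.

First, the extended $3/4$-majority rule is proved in \cite{PH} by rearranging a whole interval of the ranking, maximizing one quadratic function and solving a second quadratic inequality. Moving only the last misplaced candidate leaves a linear inequality. This choice of candidate is borrowed from the proof of the $5/6$-majority rule in \cite{PH}.

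Second, for the Condorcet, Smith and $5/6$ theorems we keep the modified rankings of \cite{PH}, but evaluate them one exchange at a time. The bounds for successive exchanges form an arithmetic progression, and only its mean matters. This replaces the enumeration of triples by type. It also gives the Extended Condorcet criterion directly, without passing to a smaller election.

Third, for $3$-wise unanimity we compare a median with two rankings at once. These two rankings appear in \cite[Lemma 19]{PH2}, in an identity built from counts of ordered quadruples. We replace that calculation by a sign check in a single vote, using a pairing of subsets from the proof of \cite[Theorem 21]{PH}.

For $2$-wise unanimity we do not improve on the literature. That statement follows from the Major Order Theorem of Milosz and Hamel \cite{MH}, and our proof specializes the proof of \cite[Theorem 1]{PH3}. We include it because the computation \cite[(3.1)]{PH}, which is also used there for $3$-wise unanimity, drops a factor $2$.

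\subsection{Summary}

Table~\ref{tab} compares the numerical hypotheses. The remaining hypotheses are those of \cite{PH}. In particular, the $5/6$-majority rule concerns a non-dirty candidate $x$ and a median that already places before $x$ the set $I$ of candidates who beat $x$. In the table, $b$ is the number of candidates after $x$ in that median.

\begin{table}[ht]
\centering\small
\caption{The theorems of \cite{PH} and their counterparts, for $n$ candidates}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabularx}{\textwidth}{|X|c|l|l|}
\hline
\textbf{Criterion} & $k$ & \textbf{In \cite{PH}} & \textbf{Here}\\ \hline
Always theorem & 2 & Thm.~3: $\alpha>1-\frac1n$ & Thm.~\ref{t:always}: same\\ \hline
Extended $3/4$-majority rule & 2 & Thm.~4: $n\le n(s)$ & Thm.~\ref{t:34}(b): same\\ \hline
Condorcet & 3 & Thm.~8: $\alpha>\frac{3n-5}{4n-6}$ & Thm.~\ref{t:cond}: $\alpha>\frac{2n-3}{3n-4}$\\ \hline
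Extended Condorcet, Smith & 3 & Thms.~15, 16: $2|I|\le|J|+4$ & Thm.~\ref{t:smith}: same\\ \hline
Unanimity & 3 & Thm.~21: $\alpha>1-\frac1{n^2-3n+4}$ & Thm.~\ref{t:unan}: $\alpha>1-\frac1{2n-2}$\\ \hline
Least Condorcet threshold & 3 & Thm.~25: in $[\frac23,\frac34]$ & Thm.~\ref{t:opt}: equal to $\frac23$\\ \hline
$5/6$-majority rule & 3 & Thm.~29: $|I|(|I|-4)\le3b$ & Cor.~\ref{c:56}(i): $|I|\le b+5$\\ \hline
$\frac{5\lambda+1}{6\lambda+1}$-majority rule & 3 & Thm.~30: $b\ge\lambda|I|$ & Cor.~\ref{c:56}(iii): same\\ \hline
\end{tabularx}
\end{table}

\section{Preliminaries}

We write $x\ge_s y$ if $P(x>y)\ge s$, and abbreviate ``$z>y$ and $z>t$'' to $z>y,t$. A candidate $x$ is \emph{non-dirty at threshold $s$} if every other candidate $y$ satisfies $x\ge_s y$ or $y\ge_s x$. Given such an $x$, we call $y$ \emph{misplaced} in a ranking if $y$ precedes $x$ although $x\ge_s y$. Note that every candidate $z$ between the last misplaced candidate and $x$ satisfies $z\ge_s x$.

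We use the union bound freely: if each of $j$ comparisons fails in a proportion at most $e$ of the votes, then all hold together in a proportion at least $1-je$. Our one lemma estimates the quantity behind the $k$-wise majority digraph of \cite[Section 4]{GPS}.

\begin{lemma}\label{l:ex}
Let $y$ immediately precede $z$ in a ranking, let $T$ be the set of candidates after $z$, and suppose that $P(y>z)\le\eta$. Exchanging $y$ and $z$ changes the top of the sets $\{y,z\}$ and $\{y,z,t\}$, $t\in T$, and of no other pair or triple. Its gain is at least $1-2\eta$ if $k=2$, and at least
\[
 1-2\eta+\sum_{t\in T}\bigl(P(z>y,t)-\eta\bigr)\qquad\text{if }k=3.
\]
\end{lemma}

\begin{proof}
The top of a set changes exactly when the set contains $y$, $z$ and no earlier candidate. It then changes from $y$ to $z$. Such a set gains the votes in which $z$ is its top and loses those in which $y$ is its top. The latter all have $y>z$, so their proportion is at most $\eta$. Finally, $P(z>y)\ge1-\eta$.
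\end{proof}

\section{The extended Always theorem for the Kemeny rule}

\begin{theorem}\label{t:always}
In an election with $n\ge2$ candidates, let $x\ge_\alpha y$ with $\alpha>1-\frac1n$. Then $x$ precedes $y$ in every $2$-wise median.
\end{theorem}

\begin{proof}
Put $e=P(y>x)<1/n$ and suppose that $r\colon L>y>K>x>R$ is a median, where $L,K,R$ are ordered blocks. Sliding $y$ down, or $x$ up, gives
\begin{equation}\label{e:two}
 r_1\colon L>K>x>y>R,\qquad r_2\colon L>x>y>K>R.
\end{equation}
Since $y>z>x$ implies $y>x$, we have $P(y>z)+P(z>x)\le1+e$. By Lemma~\ref{l:ex}, the two gains add up to at least
\[
 2(1-2e)+2\sum_{z\in K}\bigl(1-P(y>z)-P(z>x)\bigr)\ge2(1-ne)>0,
\]
a contradiction.
\end{proof}

\section{The extended $3/4$-majority rule for the Kemeny rule}

The rule of \cite{BBN} says that $2$-wise medians respect all duels of a candidate who is non-dirty at threshold $3/4$. The threshold can be lowered when the number of candidates is bounded. Part (b) below is \cite[Theorem 4]{PH} with its parameter $\varepsilon=q+s-\frac32$ eliminated. Part (a) is obtained on the way.

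\begin{theorem}\label{t:34}
Let $n\ge3$ and $s\in[\frac12,\frac34]$. Let $x$ be non-dirty at threshold $s$ in an election with at most $n$ candidates. Assume one of the following:
\begin{itemize}
\item[\rm(a)] $q=s>\dfrac{3n-5}{4n-6}$;
\item[\rm(b)] $q>\dfrac32-s-\dfrac{1-s}{n-1}$ and $n\le n(s)=\dfrac{\sqrt{(1-s)(7-9s)}+4-5s}{3-4s}$, where $n(\frac34)=\infty$.
\end{itemize}
Then every $2$-wise median has $x>y$ whenever $x\ge_q y$, and $y>x$ whenever $y\ge_q x$.
\end{theorem}

For instance, with $n=6$, part (a) applies as soon as $s>13/18\approx0.722$.

\begin{proof}
Reversing the votes reverses the $2$-wise medians, so it suffices to prove the first conclusion. Suppose that a median has a misplaced candidate. Let $y$ be the last one, put $p=P(x>y)\ge s$, and let $\ell\le n-2$ be the number of candidates between $y$ and $x$. Each of these candidates $z$ has $P(y>z)\le P(y>x)+P(x>z)\le2-p-s$. Slide $y$ to just after $x$. Lemma~\ref{l:ex} gives
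\begin{equation}\label{e:lin}
 2p-1+\ell(2p+2s-3)\le0,\qquad\text{and hence}\qquad \ell(3-4s)\ge2s-1.
\end{equation}
Hypothesis (a) says that $(n-2)(3-4s)<2s-1$, so under (a) nobody is misplaced.

Under (b), the identity $(1-s)(7-9s)=(4-5s)^2-(3-4s)^2$ gives $n(3-4s)<2(4-5s)$, which also holds for $s=\frac34$. Equivalently, $(n-3)(3-4s)<2s-1$. Thus $\ell=n-2$, so $y$ is the only misplaced candidate, and the first inequality in \eqref{e:lin} becomes
\[
 p\le\frac32-s-\frac{1-s}{n-1}<q.
\]
Any candidate $z$ who precedes $x$ without being misplaced has $P(x>z)\le1-s<q$. Hence no candidate $w$ with $x\ge_q w$ precedes $x$.
\end{proof}

\begin{remark}
The thresholds in Theorems~\ref{t:always} and \ref{t:34}(a) are exact for every $n\ge3$; compare the earlier examples in \cite[Proposition 1]{BBN} and \cite[Proposition 1]{MH}. Let $Z$ be a block of $n-2$ candidates. Take the votes $y>Z>x$, $x>y>Z$ and $Z>x>y$ in proportions $p_1,p_2,p_3\le\frac12$. Each $z\in Z$ lies on a cycle $x\to y\to z\to x$ with margins $1-2p_1$, $1-2p_3$ and $1-2p_2$. A median minimizes the total margin it reverses, and must break all these cycles. So $y>Z>x$ is a median if
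\[
 1-2p_1\le(n-2)\min(1-2p_2,\,1-2p_3).
\]
Equality holds for the vote counts $(2,n-1,n-1)$, where $P(x>y)=1-\frac1n$. It also holds for $(n-1,n-1,2n-4)$, where $P(x>y)=P(z>x)=\frac{3n-5}{4n-6}$.
\end{remark}

\section{The $3$-wise Condorcet and Smith criteria}

From now on $k=3$.

\subsection{Condorcet criterion}

\begin{theorem}\label{t:cond}
In an election with $n\ge2$ candidates, let $x\ge_\alpha y$ for all $y\ne x$, where $\alpha>\frac{2n-3}{3n-4}$. Then $x$ is first in every $3$-wise median. In particular, $\alpha=2/3$ suffices for every $n$.
\end{theorem}

This contains \cite[Theorem 8]{PH}: the two thresholds agree for $n=2$, and $\frac{2n-3}{3n-4}<\frac23\le\frac{3n-5}{4n-6}$ for $n\ge3$.

\begin{proof}
Put $e=1-\alpha<\frac{n-1}{3n-4}\le\frac12$. If $x$ is not first, exchange it with its predecessor. By Lemma~\ref{l:ex} and the union bound, the gain is at least $1-2e+|T|(1-3e)$, where $0\le|T|\le n-2$. This affine function of $|T|$ is positive at both ends of the range.
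\end{proof}

\subsection{Smith criterion and Extended Condorcet criterion}

\begin{theorem}\label{t:smith}
Let $C=I\cup J$ be a partition with $0<2|I|\le|J|+4$, such that $x\ge_{3/4}y$ for all $x\in I$ and $y\in J$. Then every $3$-wise median places all of $I$ before all of $J$. In particular, its winner lies in $I$.
\end{theorem}

\begin{proof}
Otherwise, let $x$ be the first member of $I$ that comes after a member of $J$. The members of $J$ before $x$ form a block $y_1>\dots>y_h$ immediately before $x$. Slide $x$ up past this block. We have $P(x>y_i,t)\ge\frac12$ for $t\in J\setminus\{y_i\}$. By Lemma~\ref{l:ex} with $\eta=\frac14$, the exchange with $y_i$ gains at least
\[
 \tfrac12+\tfrac14(|J|-i)-\tfrac14(|I|-1).
\]
The mean of $i$ is $\frac{h+1}2\le\frac{|J|+1}2$. So the mean gain is at least $\frac18(|J|+5-2|I|)>0$, a contradiction.
\end{proof}

\section{Unanimity and unique winners}

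\subsection{The $3$-wise extended unanimity property}

\begin{theorem}\label{t:unan}
In an election with $n\ge2$ candidates, let $x\ge_\alpha y$ with $\alpha>1-\frac1{2n-2}$. Then $x$ precedes $y$ in every $3$-wise median.
\end{theorem}

This contains \cite[Theorem 21]{PH}, because $(n^2-3n+4)-(2n-2)=(n-2)(n-3)\ge0$. For $n=12$, the threshold drops from about $0.991$ to about $0.955$.

\begin{proof}
Suppose that $r\colon L>y>K>x>R$ is a median, and take $r_1,r_2$ as in \eqref{e:two}. For a vote $v$, let $G(v)$ be the sum of the gains of $r\to r_1$ and $r\to r_2$, computed with $v$ as the only vote.

Each slide consists of $|K|+1$ exchanges. By Lemma~\ref{l:ex}, the highest of these affects at most $n-1$ sets, and each of the others at most $n-2$. So every vote satisfies
\[
 G(v)\ge-2(n-1)-2|K|(n-2)\ge-(2n-3)(|K|+2).
\]

We claim that $G(v)\ge|K|+2$ if $x>y$ in $v$. Only sets that avoid $L$ and meet $\{x,y\}$ can change their top. On those containing both $x$ and $y$, the top in $r$ is $y$, which disagrees with $v$, so nothing is lost. Among them, $\{x,y\}$ contributes $2$. Each $\{x,y,z\}$ with $z\in K$ contributes $1$, since its tops in $r_1$ and $r_2$ are $z$ and $x$.

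The other sets come in pairs $U_x=U\cup\{x\}$ and $U_y=U\cup\{y\}$, with $U\subset K\cup R$. If $U\subset R$, no top changes. Otherwise put $z=\tp_U(r)\in K$. The only changes are from $y$ to $z$ on $U_y$ in $r_1$, and from $z$ to $x$ on $U_x$ in $r_2$. If $y$ tops $U_y$ in $v$, then $x$ tops $U_x$ in $v$. If $z$ tops $U_x$ in $v$, then $z$ tops $U_y$ in $v$. Thus a loss in either change is offset by a gain in the other, and the claim follows.

With $e=P(y>x)$, the mean of $G$ is therefore at least $(|K|+2)\bigl(1-e-(2n-3)e\bigr)>0$. Hence $r_1$ or $r_2$ improves on $r$, a contradiction.
\end{proof}

\subsection{Optimality of the Condorcet threshold}

Question 1 of \cite{PH} asks for the least $\alpha$ such that winning every duel with majority $\alpha$ always guarantees first place in all $3$-wise medians. Theorem 25 there locates it in $[2/3,3/4]$.

\begin{theorem}\label{t:opt}
For every $n\ge2$, the conclusion of Theorem~\ref{t:cond} fails for some election with $n$ candidates and $\alpha=\frac{2n-3}{3n-4}$. Consequently, the least threshold valid for all $n$ is $2/3$.
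\end{theorem}

The values $3/5$ and $5/8$ for $n=3,4$ match the lower bounds in \cite{PH}. The threshold $2/3$ itself is sufficient, contrary to the entry in \cite[Table 1]{PH}; the examples given there have majorities strictly below $2/3$.

\begin{proof}
Let $Z$ be a block of $n-2$ candidates and take the votes
\[
 y>x>Z\ \ (n-1\text{ times}),\qquad Z>x>y\ \ (n-1\text{ times}),\qquad x>y>Z\ \ (n-2\text{ times}).
\]
Then $x$ wins each duel with $2n-3$ of the $3n-4$ votes. The ranking $x>y>Z$ is optimal among those starting with $x$, since it agrees with at least half of the votes on every set avoiding $x$. Exchanging $x$ and $y$ loses $n-2$ agreements on $\{x,y\}$ and wins one on each of the $n-2$ triples $\{x,y,z\}$. So if some median starts with $x$, then $y>x>Z$ is also a median. The last assertion follows from Theorem~\ref{t:cond}, since $\frac{2n-3}{3n-4}\to\frac23$.
\end{proof}

\section{The $3$-wise $5/6$-majority rule}

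Both versions of the rule in \cite{PH} follow from one condition.

\begin{theorem}\label{t:56}
Let $x$ be non-dirty at threshold $s\in[0,1]$ and put $I=\{z\ne x: z\ge_s x\}$. Let $r$ be a $3$-wise median in which all of $I$ precedes $x$, and let $b$ be the number of candidates after $x$ in $r$. If
\begin{equation}\label{e:56}
 (1-s)(|I|+5b+7)\le b+2,
\end{equation}
then $x$ precedes in $r$ every candidate $y$ with $x\ge_s y$.
\end{theorem}

\begin{proof}
Put $e=1-s$, so that $e<\frac13$ by \eqref{e:56}. Suppose that some candidate is misplaced, let $y$ be the last one, and write
\[
 r\colon A>y>z_1>\dots>z_\ell>x>B.
\]
All $z_i$ lie in $I$, and $B$ avoids $I$. So each of the comparisons $z_i>x$, $x>y$ and $x>t$, for $t\in B$, fails in a proportion at most $e$ of the votes. By transitivity and the union bound,
\[
 P(y>z_i)\le2e,\qquad P(z_i>y,x)\ge1-2e,\qquad P(z_i>y,t)\ge1-3e\quad(t\in B).
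\]
Slide $y$ to just after $x$. By Lemma~\ref{l:ex} with $\eta=2e$, the exchange with $z_i$ gains at least
\[
 2(1-4e)+b(1-5e)-2e(\ell-i).
\]
If $\ell\ge1$, the mean of $2(\ell-i)$ is $\ell-1\le|I|-1$, so these exchanges gain on average at least $b+2-e(|I|+5b+7)\ge0$. For the final exchange, with $x$, we may take $\eta=e$, and the gain is at least $1-2e+b(1-3e)>0$. Hence $r$ is not a median, a contradiction.
\end{proof}

Parts (ii) and (iii) below are Theorems 29 and 30 of \cite{PH}.

\begin{corollary}\label{c:56}
In Theorem~\ref{t:56}, condition \eqref{e:56} may be replaced by any of the following:
\begin{itemize}
\item[\rm(i)] $s=\frac56$ and $|I|\le b+5$;
\item[\rm(ii)] $s=\frac56$ and $|I|(|I|-4)\le3b$;
\item[\rm(iii)] $s\ge\frac{5\lambda+1}{6\lambda+1}$ and $b\ge\lambda|I|$, for some $\lambda>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition (i) is \eqref{e:56} for $s=\frac56$. Condition (ii) implies (i), since $|I|\ge b+6$ would give $|I|(|I|-4)\ge6(b+2)$. Under (iii) we have $1-s\le\frac{\lambda}{6\lambda+1}$, so
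\[
 (1-s)(|I|+5b+7)\le\frac{(5\lambda+1)b+7\lambda}{6\lambda+1}<b+2.\qedhere
\]
\end{proof}

\end{document}
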